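# The coherence time of a noisy perceptron with optimal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a perceptron, fed its last $N$ outputs with Gaussian noise added, can reproduce a sinusoid when its weights and initial state are chosen optimally. The amplitude is at most $1/2$. The noise and the permitted error are fixed multiples of the amplitude, the latter at most one quarter. Weights with one Fourier component were previously found to lose the phase after order $N^2$ steps. We prove that for almost every frequency, with the amplitude also optimized, the longest time is $\exp(N^{1/2+o(1)})$. The upper bound holds for all weights and all admissible amplitudes. The matching construction uses an amplitude that is a negative power of $N$. For any $\mu<1/3$, a sufficiently small amplitude independent of $N$ allows a time $\exp(N^\mu)$ at every frequency. An unrestricted function of the same inputs achieves a time exponential in $N$.

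## I. INTRODUCTION

A network that predicts the next term of a time series becomes a generator when its predictions are returned to its input. The simplest example is the perceptron sequence generator (SGen),

$$
S^t=S^t_{\rm out}+\text{noise},\qquad S^t_{\rm out}=\tanh\Big(\beta\sum_{j=1}^N J_jS^{t-j}\Big). \tag{1}
$$

Without noise, it typically settles on a quasi-periodic orbit governed by one Fourier component of the weights [2]. Priel, Kanter and Kessler [1] studied the effect of noise on this orbit. For weights with a single component, their scaling argument and simulations give a phase diffusion constant of order $N^{-2}$ per step. The phase therefore survives for order $N^2$ steps.

Does this time reflect the architecture, or only the choice of weights? To pose the question, fix a frequency $\omega$, a relative noise level $\sigma>0$ and a tolerance $0<\varepsilon\le1/4$. For an amplitude $0<A\le1/2$, let the noise terms be independent centred Gaussians of standard deviation $\sigma A$. Define $T_N(A)$ as the supremum of the times $T$ for which some weights and some initial input vector give

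$$
\Pr\big\{|S^t_{\rm out}-A\cos\omega t|\le\varepsilon A\ \text{ for }1\le t\le T\big\}\ge\tfrac12 . \tag{2}
$$

Changing $A$ rescales the data together with their noise, so we also consider $T_N=\sup_A T_N(A)$. We prove three statements, each for all sufficiently large $N$.

**Result 1.** For every $\mu<1/3$ there is $A_0>0$, independent of $N$, such that for every $\omega$ and every $A\le A_0$,

$$
\ln T_N(A)\ge N^{\mu}.
$$

**Result 2.** There is a constant $K$ such that for almost every $\omega$,

$$
\ln T_N\ge\ln T_N(N^{-K})\ge c\,\sqrt N/\ln^3N .
$$

**Result 3.** Suppose that $\inf_{q\ge1}q^{b}|e^{iq\omega}-1|>0$ for some $b>0$, as is true for almost every $\omega$. Then

$$
\ln T_N\le C\sqrt N\ln N .
$$

Thus $T_N=\exp(N^{1/2+o(1)})$ for almost every frequency. For the model (1), we know of no earlier superpolynomial coherence time at a generic frequency, and no earlier upper bound valid for all weights.

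Several related problems have been studied. Very long cycles are known for noise-free threshold recurrences [3] and for Hopfield networks [4]. Noise-induced diffusion along neural attractors is bounded in [5] for networks of Poisson neurons. Our constructions borrow two ideas. One is high-order noise shaping, which gives exponential accuracy in sigma-delta modulation [6]. The other is to store successive digits in oscillators of different frequencies, as in grid codes [7] and cascaded atomic clocks [8]. Here all the oscillators must share one noisy signal and one nonlinearity.

The upper bound is related to the classical limits on oscillations in finite Markov chains [9]. The SGen has a continuum of states, so the main task is to bound how many it can distinguish. For this we use a determinant analogue of Bode's sensitivity integral [10] and the idea of determining modes [11].

Section II introduces the notation. Section III proves Result 1 by slowing the phase diffusion. Section IV proves Result 2 by locking nearly $\sqrt N$ Fourier components to one another. Section V proves Result 3, and Section VI compares the perceptron with an unrestricted generator.

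## II. PRELIMINARIES

Put $x_t=S^t/A$, $w_j=\beta J_j$ and $g(h)=\tanh(Ah)/A$. The rule becomes

$$
x_t=y_t+\eta_t,\qquad y_t=g(h_t),\qquad h_t=\sum_{j=1}^Nw_jx_{t-j}, \tag{3}
$$

where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The input vectors $X_t=(x_{t-N+1},\dots,x_t)$ form a Markov chain. We say that the generator *follows* a signal while $y_t$ stays within $\varepsilon$ of it.

We have $0<g'\le1$, and $g'=1-A^2g^2>1/2$ when $|g|\le5/4$. Following a unit sinusoid therefore confines each $h_t$ to a prescribed interval of length less than one inside $[-3,3]$.

Choosing the weights is the same as choosing a real polynomial $P(z)=1-\sum_jw_jz^j$ of degree at most $N$. Write $1/P(z)=1+\sum_{l\ge1}R_lz^l$. Suppose the initial vector is taken from a solution of $x^0_t=\sum_jw_jx^0_{t-j}$. Solving the linear recurrence $x_t-h_t=d_t$ gives the exact formula

$$
h_t=x^0_t+\sum_{l=1}^{t-1}R_l\,d_{t-l},\qquad d_t=\eta_t+g(h_t)-h_t . \tag{4}
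$$

When $|h_t|\le2$,

$$
d_t=\eta_t-\tfrac13A^2h_t^3+O(A^4). \tag{5}
$$

The letters $c,C$ denote positive constants independent of $N$, and $N$ is always large. For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of its coefficient sequence. Auxiliary symbols are local to each section.

## III. COHERENCE AT A FIXED AMPLITUDE

Choose $0<\alpha<1$ with $\alpha/(2\alpha+1)>\mu$, and let

$$
\Phi(z)=\exp\big(1-(1-z)^{-\alpha}\big)=\sum_l\phi_lz^l .
$$

On the unit disc, $\operatorname{Re}(1-z)^{-\alpha}\ge\cos(\pi\alpha/2)|1-z|^{-\alpha}$. Hence $\Phi$ is smooth up to the boundary, and $\sum l|\phi_l|<\infty$.

For large $\lambda$ put $\rho=1-\lambda^{-1/\alpha}$ and $T=\lfloor e^\lambda\rfloor$. On the circle $|z|=1+(1-\rho)/2$ we have $|1/\Phi(\rho z)|\le e^{2\lambda}$. By Cauchy's estimate, the Taylor polynomial $p_0$ of $1/\Phi(\rho z)$ of degree $\lceil9\lambda^{1+1/\alpha}\rceil$ has error $o(1)$ in $\|\cdot\|_1$. A geometric series then gives $1/p_0(z)=\Phi(\rho z)u(z)$ with $\|u\|_1\le2$.

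Set $p(z)=(1-z)p_0(z)$. The $l$-th coefficient of $\Phi(\rho z)/(1-z)$ is $\Phi(\rho)-\sum_{i>l}\phi_i\rho^i$, and $\Phi(\rho)=e^{1-\lambda}$. Consequently the coefficients of $1/p$ up to order $T$ have absolute sum at most $C$.

Now take

$$
P(z)=p\big(b(e^{i\omega}z)\big)\,p\big(b(e^{-i\omega}z)\big),\qquad b(z)=\frac{z+\dots+z^M}{M}.
$$

This polynomial is real, has $P(0)=1$, and vanishes at $e^{\pm i\omega}$. We may therefore use $x^0_t=\cos\omega t$. Since $\|b^l\|_1=1$ and $\|b^l\|_2\le M^{-1/2}$ for $l\ge1$,

$$
\sum_{l\le T}|R_l|\le C,\qquad \sum_{l\le T}R_l^2\le C/M .
$$

Let $M=\lceil C'\lambda\rceil$ with $C'$ large. With probability at least $1-2Te^{-cM}\ge1/2$, all the sums $\sum_{l<t}R_l\eta_{t-l}$ with $t\le T$ have modulus at most $\varepsilon/2$.

On this event, suppose that $|h_s|\le2$ for $s<t$. Equations (4) and (5) give $|h_t-\cos\omega t|\le\varepsilon/2+CA^2$. For $A$ below a constant $A_0$, this implies both $|h_t|\le2$ and $|y_t-\cos\omega t|\le\varepsilon$. By induction, (2) holds.

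The degree of $P$ is $O(\lambda^{2+1/\alpha})$, so we may take $\lambda=cN^{\alpha/(2\alpha+1)}$. This proves Result 1.

## IV. PHASE LOCKING OF MANY FOURIER COMPONENTS

The cubic term in (5) can lock an oscillator to its third harmonic. We arrange $k$ oscillators in a ring, each locked to the next. The available frequencies are then the multiples of $2\pi/(3^k-1)$, and one of these is exponentially close to $\omega$.

Let $m=\lceil\ln N\rceil$, and let $k$ be the power of two in $[\sqrt N/m^3,\,2\sqrt N/m^3)$. Set $A=N^{-K}$, where the integer $K$ will be chosen last. We write $O^*(X)$ for a quantity bounded by $CN^{C'}X$, where the exponent $C'$ is **independent of $K$**. Multiplicative constants may depend on $K$.

### A. The frequencies

Let $q=3^k-1$, and let $\omega'$ be the multiple of $2\pi/q$ nearest to $\omega$. Modulo $2\pi$, define

$$
\nu_j=3^j\omega'\quad(j\in\mathbb Z/k\mathbb Z),\qquad \Omega=\{0\}\cup\{\pm\nu_j\}.
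$$

For almost every $\omega$ and all large $N$, the following hold.

(a) The $2k+1$ points of $\Omega$ are separated by at least $(k\ln k)^{-2}$, which is at least $m^4/(4N)$.

(b) A sum of at most four terms $\pm\nu_j$ is at distance at least $k^{-5}$ from zero, unless its terms cancel in pairs or it is $\pm(\nu_j+\nu_j+\nu_j-\nu_{j+1})$.

To prove this, consider the corresponding signed sum of powers of three. Multiplication by a power of three, which is a unit modulo $q$, moves all its exponents into $[0,3k/4]$. If the resulting integer is zero, inspection of its lowest power of three gives the exceptions in (b).

Otherwise its greatest common divisor with $q$ is at most $4\cdot3^{3k/4}$. For uniformly random $\omega$, the sum of frequencies is then uniform on at least $3^{k/4}/5$ equally spaced points. It lies within $\delta$ of zero with probability at most $\delta+5\cdot3^{-k/4}$. A union bound shows that (a) or (b) fails with probability $O(1/\ln^2k)$. This is summable over powers of two, and the Borel–Cantelli lemma applies.

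### B. The weight vector

Put

$$
c_0=N^3A^{10},\qquad c_{\pm\nu_j}=-A^{10},\qquad \zeta_\nu=(1+\gamma_\nu)e^{i\nu},
$$

where $\gamma_\nu=\gamma_{-\nu}$ are any real numbers of modulus at most $N^{-3}$. We construct a real polynomial $P$ of degree at most $N$, depending continuously on the $\gamma_\nu$, with $P(0)=1$ and

$$
R_l=\sum_{\nu\in\Omega}c_\nu\zeta_\nu^l+f_l,\qquad \sum_{l\ge1}f_l^2(1+1/N)^{2l}\le C/k . \tag{6}
$$

The response thus consists of prescribed slow modes and a small remainder.

Let $n=\lfloor N/(m+1)\rfloor$ and

$$
b(z)=\frac{2}{n(n-1)}\sum_{l=1}^{n-1}(n-l)z^l .
$$

Then $b(1)=1$ and $b'(1)=(n+1)/3$. For $|z|\le1+2/N$,

$$
|b|+\frac{|b'|}{n}\le\frac{C}{1+n|1-z|},\qquad \operatorname{Re}b\ge-\frac Cm,\qquad |1-b|\ge c\min(1,n|1-z|). \tag{7}
$$

The first bound follows by summation by parts. Positivity of the Fejér kernel gives $\operatorname{Re}b\ge-1/(n-1)$ on the unit disc, and $|b'|\le Cn$ then gives the second.

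The third follows from the first when $n|1-z|$ is large. Otherwise write $z=e^{-s/n}$, with $s$ bounded and $\operatorname{Re}s\ge-o(1)$. Then

$$
\frac{1-b(z)}{n(1-z)}=\int_0^1(1-t)^2e^{-st}\,dt+o(1).
$$

At $s=i\theta$ the integral has real part $2(\theta-\sin\theta)/\theta^3>0$. By the minimum principle it has no zero in $\operatorname{Re}s\ge0$, which completes (7).

We next interpolate at the points $z_\nu=1/\zeta_\nu$, working in the disc $|z|\le1+1/N$. Write $b_\nu(z)=b(\zeta_\nu z)$. If $z_\nu$ is the point nearest to $z$, then (a) and (7) give

$$
\sum_{\nu'\ne\nu}\Big(|b_{\nu'}(z)|+\frac{|b'_{\nu'}(z)|}{n}\Big)\le\sum_{l\le2k}\frac{C}{m^3l}=O(m^{-2}). \tag{8}
$$

The matrix $(b_{\nu'}(z_\nu))$ is therefore $I+O(m^{-2})$ in the maximum row-sum norm. Any bounded values at the $z_\nu$ are taken by a unique combination $V=\sum v_\nu b_\nu$, and the $v_\nu$ differ from those values by $O(m^{-2})$. Conjugate-symmetric values give a real polynomial.

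Such a $V$ is bounded on the disc. On the boundary circle each $|b_\nu|$ has mean $O(m/n)$, so

$$
\operatorname{mean}|V|^2\le Ckm^2/N. \tag{9}
$$

Let $V_1$ take the value one at every $z_\nu$, and put $Q=1-V_1$. Consider the convex part of the disc nearest to $z_\nu$. There $Q-(1-b_\nu)$ is $O(m^{-2})$, has derivative $O(nm^{-2})$, and vanishes at $z_\nu$. Hence, on this part,

$$
|Q(z)|\ge c\min(1,n|z-z_\nu|),\qquad -z_\nu Q'(z_\nu)=(1+o(1))\,n/3 . \tag{10}
$$

Thus $Q$ has simple zeros at the $z_\nu$ and no other zeros in the disc.

To adjust the residues, choose a second interpolant $V_2$ so that $U=1+V_2$ satisfies

$$
U(z_\nu)^m=-\frac1{c_\nu z_\nu Q'(z_\nu)}=\frac{3+o(1)}{nc_\nu}. \tag{11}
$$

Take the positive root at $\nu=0$, and the root with argument nearest to $\pm\pi/m$ at $\pm\nu_j$. These choices are continuous and conjugate-symmetric, and their moduli lie in $[2,C]$.

Each coefficient $v_\nu$ of $V_2$ is therefore within $O(1/m)$ of a bounded positive number. By (7) and (8), $\operatorname{Re}U\ge1-C/m$ throughout the disc. It follows that $U$ has no zeros there, and

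$$
|U^{-m}-1|\le|V_2|\sum_{i=1}^m|U|^{-i}\le Cm|V_2| .
$$

Define $P=QU^m$, which has degree at most $N$ and $P(0)=1$. By (10) and (11), the function

$$
f(z)=\frac1{P(z)}-1-\sum_\nu\frac{c_\nu\zeta_\nu z}{1-\zeta_\nu z}
$$

is analytic on the closed disc. On the boundary $|Q|\ge c/m$, so $|f|\le Cm^2(|V_1|+|V_2|)+Ck/N^2$. By (9), the mean square of $f$ there is at most $Ckm^6/N\le C/k$. Parseval's identity gives (6).

### C. The amplitude equations

For $s\in\mathbb R$ and $a\in\mathbb C^k$, set $Z_0=s$, $Z_{\nu_j}=a_j$, $Z_{-\nu_j}=\bar a_j$, and

$$
H_t=\sum_{\nu\in\Omega}Z_\nu e^{i\nu t},\qquad \Sigma=\sum_j|a_j|^2 .
$$

Let $\langle\cdot\rangle$ denote the time average at fixed amplitudes. By (b),

$$
\langle H^4\rangle=s^4+12s^2\Sigma+12\Sigma^2-6\sum_j|a_j|^4+8\sum_j\operatorname{Re}(a_j^3\bar a_{j+1}).
$$

With $r=1/N$, we shall stabilize the point

$$
s^*=r,\qquad a_j^*=r_j=\begin{cases}1/2,&j=0,\\ r,&j\ne0\text{ even},\\ r^2,&j\text{ odd}.\end{cases}
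$$

At this point $H_t=\cos\omega't+O(k/N)$.

Define $G=u^2+W$, where $u=s^2+6\Sigma-u_0$ and

$$
W=-24\Sigma^2-6\sum_j|a_j|^4+8\sum_j\operatorname{Re}(a_j^3\bar a_{j+1})-\sum_j\tau_j|a_j|^2 .
$$

Choose the real constants $u_0,\tau_j=O^*(1)$ so that $u$ and $\nabla W$ vanish at $(s^*,a^*)$. This is possible because the angular derivatives of $W$ vanish there already. With $\lambda_0=u_0/3$ and $\lambda_{\pm\nu_j}=u_0+\tau_j/12$, differentiation gives

$$
\lambda_\nu Z_\nu-\tfrac13\langle e^{-i\nu t}H^3\rangle=
\begin{cases}-\frac1{12}\partial_sG,&\nu=0,\\[2pt] -\frac1{24}\nabla_{a_j}G,&\nu=\nu_j,\end{cases} \tag{12}
$$

where $\nabla_{a_j}=2\partial/\partial\bar a_j$ is the real gradient.

We first show that $W$ has a nondegenerate maximum at $a^*$. In the coordinates $a_j=r_j\sqrt{1+\delta_j}\,e^{i\theta_j}$, its second-order part is

$$
-24\Big(\sum_jr_j^2\delta_j\Big)^2-6\sum_jr_j^4\delta_j^2+\sum_jr_j^3r_{j+1}\Big[3\delta_j^2+6\delta_j\delta_{j+1}-\delta_{j+1}^2-4(3\theta_j-\theta_{j+1})^2\Big].
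$$

Bound the first three terms in the bracket by $21\delta_j^2-\frac12\delta_{j+1}^2$ for even $j$, and by $12\delta_j^2$ for odd $j$. The coefficient of $\delta_j^2$ is then at most $-6r_j^4+21r_j^3r^2\le-5r^4$ for even $j$. For odd $j$ it is at most $-\frac12r^5+6r^6\le-r^5/4$. Also $r_j^3r_{j+1}\ge r^7$ and $\sum(3\theta_j-\theta_{j+1})^2\ge4\sum\theta_j^2$. In Cartesian coordinates, the second-order part is therefore at most $-N^{-7}|a-a^*|^2$.

Consider now the flow

$$
\dot a=\nabla_aG,\qquad \dot s=-2N^3\partial_sG . \tag{13}
$$

We use a Lyapunov function of the type familiar from minimax dynamics [12], namely $\mathcal L=u^2+W(a^*)-W(a)$. The cross terms in its derivative cancel. For $s\ge r/2$ and $\Sigma\le1$,

$$
\dot{\mathcal L}=4u^2\big(144\Sigma-8N^3s^2\big)-|\nabla W|^2\le-u^2-|\nabla W|^2 .
$$

Let $\varrho$ be the distance from $(s^*,a^*)$. The derivatives of $W$ near $a^*$ are $O^*(1)$, and $|s-s^*|=O^*(|u|+|a-a^*|)$. Taylor's formula and the bound on the Hessian now give constants $C_1,C_2$, independent of $K$, such that

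$$
\mathcal L\ge N^{-C_2}\varrho^2,\qquad \dot{\mathcal L}\le-N^{-C_2}\mathcal L\qquad\text{when }\varrho\le N^{-C_1}. \tag{14}
$$

### D. The noisy generator

In the construction of subsection B, take

$$
\gamma_\nu=c_\nu A^2(v+\lambda_\nu),\qquad 0\le v\le1 .
$$

These values are admissible for large $K$. By (6), the map $v\mapsto\sigma^2\|f\|_2^2$ sends $[0,1]$ continuously into itself. Choose a fixed point, so that $v=\sigma^2\|f\|_2^2\le C/k$. This choice will cancel the change of gain caused by the noise.

Start the generator from $x^0_t=\sum_\nu Z^*_\nu e^{i\nu}\zeta_\nu^{t-1}$, where $Z^*$ corresponds to $(s^*,a^*)$. Equations (4) and (6) become exactly

$$
h_t=\sum_\nu Z_\nu(t)e^{i\nu t}+\sum_{l<t}f_ld_{t-l},\qquad
Z_\nu(t+1)=(1+\gamma_\nu)\big(Z_\nu(t)+c_\nu e^{-i\nu t}d_t\big), \tag{15}
$$

with $Z(1)=Z^*$.

Put $\xi_t=\sum_{l<t}f_l\eta_{t-l}$ and $T=\lfloor e^{ck}\rfloor$, with $0<c<1$ small. Divide time into blocks of length $t_b=A^{-8}$. With probability tending to one, the following hold up to time $T$.

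(i) $|\xi_t|\le\varepsilon/2$ and $|\eta_t|\le N$.

(ii) For every block and every $\theta\in\Omega+\Omega+\Omega$, the block average of $e^{i\theta t}$ times any of $\eta_t,\ \xi_t,\ \xi_t^2-v,\ \xi_t^3$ is $O^*(A^4)$.

Statement (i) is a Gaussian union bound, since $\operatorname{Var}\xi_t\le C/k$.

For (ii), equation (6) gives

$$
\sum_{t'}|\mathbb E\xi_t\xi_{t'}|\le\sigma^2\|f\|_1^2\le CN,\qquad \sum_t|\mathbb E\xi_t^2-v|=\sigma^2\sum_llf_l^2\le CN .
$$

Wick's formula bounds the covariance of $\xi_t^j$ and $\xi_{t'}^j$ by $C|\mathbb E\xi_t\xi_{t'}|$ for $j\le3$. Each block average therefore has $L^2$ norm $O^*(t_b^{-1/2})=O^*(A^4)$.

A polynomial $Y$ of degree at most three in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{3/2}\|Y\|_{L^2}$ for $p\ge2$ [13]. With $p=N$, it exceeds $eN^{3/2}\|Y\|_{L^2}$ in modulus with probability at most $e^{-N}$. A union bound over the $O(Tk^3)$ averages proves (ii).

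On this event we show by induction that $|h_t|\le2$ and $\varrho\le N^{-C_1}$. While these bounds hold, (5) and (15) show that the amplitudes change by $O^*(A^2)$ within a block. They also give

$$
h_t=H_t+\xi_t+O^*(A^2), \tag{16}
$$

where $H_t$ uses the amplitudes at the start of the block.

Insert (16) into (5). By (b) and (ii), the block average of $e^{-i\nu t}d_t$ is

$$
-A^2\Big(\tfrac13\langle e^{-i\nu t}H^3\rangle+vZ_\nu\Big)+O^*(A^4).
$$

The term containing $v$ cancels against the same term in $\gamma_\nu$. Summing (15) over a block gives

$$
\Delta Z_\nu=t_bc_\nu A^2\Big(\lambda_\nu Z_\nu-\tfrac13\langle e^{-i\nu t}H^3\rangle+O^*(A^2)\Big).
$$

By (12), this is an Euler step of the flow (13), with step size $\kappa=A^4/24$ and error $\kappa\,O^*(A^2)$. Taylor's formula and (14) yield

$$
\mathcal L_{\rm next}\le(1-\kappa N^{-C_2})\mathcal L+\kappa\,O^*(A^2).
$$

Since $\mathcal L$ starts at zero, it remains $O^*(A^2)$ at the ends of the blocks. Hence $\varrho=O^*(A)$ throughout.

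Fix $K$ so large that this is $o(N^{-C_1})$, and that the $O^*$ errors in (16) and in the next display tend to zero. Then (16) gives $|h_t|\le2$, which closes the induction. Finally, for $t\le T$,

$$
|y_t-\cos\omega t|\le\frac\varepsilon2+O^*(A)+O(k/N)+\frac{\pi T}{3^k-1}\le\varepsilon .
$$

Since $k\ge\sqrt N/m^3$, this proves Result 2.

## V. LOSS OF COHERENCE FOR ARBITRARY WEIGHTS

Assume now that $\omega$ satisfies the hypothesis of Result 3 and that (2) holds for some large $T$. The constants in this section depend neither on the weights nor on $A$.

### A. Reading the time from the input vector

We first show that a generator which keeps the phase must also be able to count. Put $n=\lfloor T^{1/(4b+16)}\rfloor$. We claim that, for a suitable new initial vector and phase $\theta$, there are disjoint sets $D_1,\dots,D_n\subset\mathbb R^N$ with

$$
\Pr\{\text{follows }\cos(\omega t+\theta)\text{ for }t\le n\}\ge1-n^{-2},\qquad \Pr\{X_t\notin D_t\}\le n^{-2}. \tag{17}
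$$

Let $M=\lfloor\sqrt T\rfloor$, let $\hat y_l$ be $y_l$ clipped to $[-2,2]$, and define

$$
\psi(X)=\frac2M\sum_{l=1}^Me^{-i\omega l}\,\mathbb E[\hat y_l\mid X_0=X],\qquad \Psi_t=e^{-i\omega t}\psi(X_t).
$$

Then $|\Psi_t|\le4$. Shifting the sum shows that the conditional mean of $\Psi_{t+1}-\Psi_t$, given the past, has modulus at most $8/M$. Hence

$$
\mathbb E|\Psi_{t+1}-\Psi_t|^2\le\mathbb E|\Psi_{t+1}|^2-\mathbb E|\Psi_t|^2+64/M .
$$

Summation and the Cauchy–Schwarz inequality give $\sum_{t<T}\mathbb E|\Psi_{t+1}-\Psi_t|\le CT^{3/4}$.

Let $t_f$ be the first time the tolerance is violated, and set

$$
Y_a=\mathbf 1\{a<t_f\le a+M\}+\sum_{t=a}^{a+n-1}|\Psi_{t+1}-\Psi_t| .
$$

Averaging over $0\le a\le T-M$ gives an $a$ with $\mathbb EY_a\le CnT^{-1/4}$. Since $\Pr\{t_f>a\}\ge1/2$, there is a history up to time $a$ with $t_f>a$, given which the mean of $Y_a$ is at most $Cn^{-b-3}$.

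Restart the chain from the last input vector of this history. It follows $\cos\omega(t+a)$ for $M$ steps, except with probability $Cn^{-b-3}$. Therefore $|\psi(X_0)-e^{i\omega a}|\le2\varepsilon+o(1)$, and $|\psi(X_0)|\ge1/3$. Moreover,

$$
\mathbb E|\psi(X_t)-e^{i\omega t}\psi(X_0)|\le Cn^{-b-3}\qquad(t\le n).
$$

The points $e^{i\omega t}\psi(X_0)$, $t\le n$, are the centres of disjoint discs of radius $cn^{-b}$. Let the $D_t$ be the preimages of these discs under $\psi$. Markov's inequality gives (17).

It remains to bound $L=\ln n$. We may suppose that $L\ge\sqrt N$. Since (17) persists when $n$ is decreased, we may also suppose that $L\le N$. Put $d=N/L$.

### B. The spectrum of the weight matrix

Over the first $2N$ steps the fields are $h=h^0+Bx$. Here $h^0$ is fixed, and $B$ is the strictly lower triangular matrix $B_{ts}=w_{t-s}$, with $w_j=0$ outside $1\le j\le N$. The density of $x\in\mathbb R^{2N}$ is

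$$
p(x)=(2\pi\sigma^2)^{-N}\exp\Big(-\frac{|x-g(h^0+Bx)|^2}{2\sigma^2}\Big). \tag{18}
$$

Let $\mathcal G$ be the set of $x$ for which all $2N$ outputs are within tolerance. Its complement has probability at most $e^{-2L}$.

#### 1. The number of large singular values

For a fixed vector $v$, the relative entropy of the law of $x+v$ with respect to that of $x$ is

$$
\mathbb E\ln\frac{p(x)}{p(x+v)}=\frac{\mathbb E|v-g(h+Bv)+g(h)|^2}{2\sigma^2}\le\frac{|v|^2+|Bv|^2}{\sigma^2}.
$$

The cross term with the noise vanishes because $h_t$ is independent of $\eta_t$.

Suppose that $(Bv)_t=1$ for some $t$. Then $x$ and $x+v$ cannot both lie in $\mathcal G$. Restricting to this event bounds the relative entropy below by $2L\Pr(\mathcal G)-\ln2\ge L$. By homogeneity,

$$
\big[B(I+B^{\mathsf T}B)^{-1}B^{\mathsf T}\big]_{tt}=\max_{v\ne0}\frac{(Bv)_t^2}{|v|^2+|Bv|^2}\le\frac1{\sigma^2L}.
$$

Taking the trace, the singular values $s_i$ of $B$ satisfy $\sum s_i^2/(1+s_i^2)\le Cd$.

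Split the singular value decomposition as $B=B_1+B_0$, where $B_1$ contains the $r$ singular values exceeding $1/4$. Then

$$
r\le Cd,\qquad \|B_0\|\le\tfrac14,\qquad \|B_0\|_{\rm HS}^2\le Cd, \tag{19}
$$

where HS denotes the Hilbert–Schmidt norm.

#### 2. Their product

Equation (19) leaves open how large these $r$ singular values are. Causality gives the further bound

$$
\Lambda:=\prod_{s_i>1/4}4s_i\le N^{Cd}. \tag{20}
$$

Let $D$ be diagonal with $\|D\|\le1$. Since $B$ is strictly triangular,

$$
1=\det(I-2DB)=\det(I-2DB_0)\,\det\big(I-2(I-2DB_0)^{-1}DB_1\big).
$$

The last factor has modulus at most $\prod_{s_i>1/4}(1+4s_i)\le2^r\Lambda$.

For a real matrix with $\|Y\|\le1/2$, the logarithmic series gives $|\ln\det(I-Y)+\operatorname{tr}Y|\le\|Y\|_{\rm HS}^2$. Applying this to $DB_0$ and $2DB_0$, and eliminating the trace, we obtain

$$
\det(I-DB_0)\ge e^{-Cd}\det(I-2DB_0)^{1/2}\ge e^{-C'd}\Lambda^{-1/2}. \tag{21}
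$$

Now write $x=x'+x''$, where $x''\in\ker B_1$ and $x'\perp\ker B_1$. On $\mathcal G$ we have $|h|\le C\sqrt N$. The ranges of $B_1$ and $B_0$ are orthogonal, so $x'$ is confined to a fixed box with sides $C\sqrt N/s_i$. Its volume is at most $(C\sqrt N)^r/\Lambda$.

For fixed $x'$, map $x''$ to the projection of $x-g(h^0+Bx)$ on $\ker B_1$. This map is the identity minus a contraction, so it is a diffeomorphism. Its Jacobian is $\det(I-DB_0)$ with $D=\operatorname{diag}g'(h_t)$. Changing variables in (18) and using (21) gives

$$
\int p(x'+x'')\,dx''\le e^{Cd}\Lambda^{1/2}.
$$

Thus $\frac12\le\Pr(\mathcal G)\le(C\sqrt N)^re^{Cd}\Lambda^{-1/2}$, which proves (20).

### C. Counting distinguishable states

Let $m=\lceil\ln N\rceil$, so that $(m+1)N\le n/2$. For each $1\le i\le n/2$, start a copy of the generator from a vector with the law of $X_i$. Drive all the copies by the **same** fresh noise for $m$ blocks of $N$ steps.

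By (17) and Markov's inequality, copy $i$ has the following two properties with probability at least $1-5n^{-2}$.

- Its outputs in these blocks have modulus at most $5/4$.
- From its final vector, a further $N$ steps lead to $D_{i+(m+1)N}$ with probability at least $3/4$.

Fix a realization in which every copy has both properties. The sets $D_t$ are disjoint. For any two copies, the laws of the next $N$ values are therefore at total variation distance at least $1/2$.

Let $y^{(j)}\in\mathbb R^N$ be the outputs of a copy in block $j$, and put $y^{(m+1)}=0$. Classify the copies by the vectors

$$
B_1\big(y^{(j)},y^{(j+1)}\big),\qquad 1\le j\le m,
$$

using a grid along the left singular vectors with cells of diameter at most $\delta=\sigma/2$. The $i$-th coordinate has modulus at most $Cs_i\sqrt N$. By (19) and (20), the number of classes is at most

$$
\big((CN)^r\Lambda\big)^m\le\exp(Cd\ln^2N). \tag{22}
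$$

Suppose two copies lie in the same class. Write $\Delta$ for their difference, and put $e_j=|\Delta y^{(j)}|$. The common noise gives $\Delta x=\Delta y$. For $j<m$, the field differences in block $j+1$ are therefore the last $N$ entries of $B(\Delta y^{(j)},\Delta y^{(j+1)})$. Since $g'\le1$,

$$
e_{j+1}\le\delta+\tfrac14(e_j+e_{j+1}).
$$

Iteration gives $e_m\le2\delta+C3^{-m}\sqrt N\le3\delta$. Consequently

$$
|B(\Delta y^{(m)},0)|\le\delta+\tfrac34\delta<\sigma .
$$

Along any common continuation of the two sequences, the next $N$ fields differ by the last $N$ entries of this vector. The chain rule for Gaussian transitions then makes the relative entropy between the two continuation laws less than $1/2$. By Pinsker's inequality their total variation distance is less than $1/2$, a contradiction.

Each class thus contains at most one copy. Equation (22) gives $L\le C(N/L)\ln^2N$, that is, $L\le C\sqrt N\ln N$. Since $\ln T\le CL$, Result 3 follows.

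## VI. DISCUSSION

The exponent $1/2$ comes from a competition between reliability and storage. A perceptron that stays within tolerance for a time $e^L$ can respond strongly to only $O(N/L)$ directions of its recent history. Up to logarithmic factors, these carry $N/L$ digits. Keeping a generic phase for that long requires order $L$ digits, and the two requirements meet at $L\approx\sqrt N$.

The length of the input vector alone does not impose this limit. If $y_t$ may be any function of $X_{t-1}$, a time $e^{cN}$ is attainable at every frequency, by a standard random coding argument. Take $q=\lfloor e^{cN}\rfloor$, let $\omega'$ be the nearest multiple of $2\pi/q$, and consider the sequence $\cos\omega't\pm\varepsilon/2$ with random signs of period $q$.

Comparing two windows at distinct positions modulo $q$ involves at least $N/3$ disjoint pairs of signs. Each pair independently gives a difference of at least $\varepsilon/2$ with probability at least $1/2$. For small $c$, Hoeffding's inequality and a union bound give signs for which all windows have squared distance at least $\varepsilon^2N/48$.

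Let the generator output the term that follows the window nearest to its input. As long as no error has occurred, it errs with probability at most $q\exp(-\varepsilon^2N/384\sigma^2)$ per step. For small $c$ it therefore follows $\cos\omega t$ for order $q$ steps. Together with Result 3, this adds a separation by coherence time to the hierarchy of architectures by attractor dimension described in [1,2].

Two questions remain open. At a small amplitude independent of $N$, our bounds place the exponent between $1/3$ and $1/2$ for almost every frequency, but do not determine it. Also, the constructions prescribe both the weights and the initial vector, and we have not shown that a learning rule can find them.
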